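# A Finite Sample Transfer Principle for Minimum Distance Weighted Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robustness of minimum disparity methods is usually established for the population functional. It reaches the estimator through an accurate nonparametric density estimate, which is available only in low dimensions. We show that such accuracy is unnecessary. We consider independent observations from an arbitrary distribution, models covered by finitely many brackets, and a class of smooth bounded disparities which includes the symmetric chi-square and the negative exponential disparity, but not the Hellinger distance. We construct a sequential density estimate, free of bandwidth and trimming, for use in the minimum distance weighted likelihood (MDWL) objective function. If the true distribution lies in a gross error or Hellinger neighbourhood of a model element, then with high probability the increments of this objective function agree with those of the population disparity of a distribution in the *same* neighbourhood. The error depends on the model only through its bracketing number. For smooth models and small neighbourhoods, the estimation error is therefore at most the population maximum bias, with constant one, plus a term of parametric order up to a logarithm. We also obtain a finite sample breakdown bound for every contamination level below one half. For the symmetric chi-square and similarly normalized disparities, the estimator is fully efficient under classical conditions. The construction is explicit, but its cost is exponential in the number of parameters.

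**MSC 2020 subject classifications:** Primary 62F35; secondary 62F12, 62G07, 62F03.

**Keywords and phrases:** Disparity, Weighted likelihood, Maximum bias, Breakdown point, Curse of dimensionality, Defensive forecasting.

## 1. Introduction

Beran (1977) showed that an estimator which minimizes a density based distance can be both robust and fully efficient. Simpson (1987), Lindsay (1994), Park and Basu (2004) and Kuchibhotla and Basu (2015) developed this into a theory for general disparities, and Markatou et al. (1998) introduced the related weighted likelihood equations. Kuchibhotla and Basu (2018) joined the two approaches. They replaced the integral which defines a disparity by an average over the sample, and obtained an objective function whose gradient is a weighted likelihood score. Its minimizer is the minimum distance weighted likelihood (MDWL) estimator. They asked whether trimming can be removed, whether other density estimates can be used, and how the sum and the integral compare in finite samples, particularly with regard to breakdown.

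These questions point to a gap in the theory. Bias curves and asymptotic breakdown points describe the population functional, which is given the true density. They apply to the estimator once that density has been estimated well. For a kernel estimate this requires a sample size exponential in the dimension, and no sample size suffices uniformly over all contaminations.

The difficulty appears in several forms. Tamura and Boos (1986) met it as a smoothing bias in multivariate Hellinger estimation. The bound of Dewaskar et al. (2024) for their reweighted objective function contains the term $n^{-1/2}h^{-d}$, for bandwidth $h$ in dimension $d$. Even in one dimension, assumption (A5) of Kuchibhotla and Basu (2018) requires a trimming level of larger order than $n^{-1/2}$, while their (A6), at the normal location model, requires one of smaller order. Agostinelli and Greco (2019) and Agostinelli et al. (2025) avoid multivariate smoothing by changing the residuals, and Hjort (2026) does so by fitting a wider parametric model. These remedies also change the functional.

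A separate literature obtains finite sample robustness from tests or weakened distances; see Yatracos (1985), Donoho and Liu (1988), Chen et al. (2016), Baraud et al. (2017) and Zhu et al. (2022). Those results concern other estimators, and do not say whether the bias curve of a given disparity can be attained from a sample of parametric size.

In this paper we show that it can, and by the MDWL estimator itself. Only the density estimate has to be changed. Let $D_n$ be the MDWL objective function, $\rho_C$ a smooth bounded disparity, and $H$ the Hellinger distance. Suppose that the data are an independent sample from a distribution in a gross error or Hellinger neighbourhood $\mathcal N$ of a model element. With high probability there is a distribution $\tilde G\in\mathcal N$ such that, for all $\theta$ and $\tilde\theta$,
$$
D_n(\theta)-D_n(\tilde\theta)=\rho_C(\tilde G,f_\theta)-\rho_C(\tilde G,f_{\tilde\theta})+O\{H(f_\theta,f_{\tilde\theta})\sqrt\eta+\eta\}.
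$$
Here $\eta$ is of order $p\log n/n$ for a Lipschitz model with $p$ bounded parameters. The neighbourhood is not known to the procedure and is not enlarged. One density estimate serves all disparities in our class. We do not claim that $\tilde G$ is close to the true distribution, and a worst case analysis over $\mathcal N$ does not need it to be.

Our construction is a form of defensive forecasting (Vovk et al., 2005), with the multiplicative update of Cesa-Bianchi et al. (2007). The idea that a forecast need only be indistinguishable from the truth by the losses of interest comes from work on outcome indistinguishability; see Gopalan et al. (2023) and Farina and Perdomo (2026). The closest predecessors of our Theorem 3.2 are Bousquet et al. (2019, 2021) and Appel and Kosoy (2025). The former find a distribution nearly as close as the truth, in total variation, to each of finitely many hypotheses. The latter use a betting scheme to approach, in Hellinger distance, any listed convex set which contains the truth. Our contribution is to obtain such closeness together with agreement between the sum and the integral. This requires bets which do not arise from a convex problem, and a way to represent the whole sequence of forecasts by one distribution.

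Section 2 introduces the objective function. Section 3 constructs the density estimate and proves the main theorem. Section 4 deals with maximum bias and breakdown, Section 5 with efficiency, and Section 6 with testing. Section 7 discusses limitations and open questions.

## 2. Minimum Disparity and Weighted Likelihood

Let $X_1,\ldots,X_n$, $n\ge2$, be independent observations from an arbitrary distribution $G$ on $\mathbb R^d$. We write $g$ for the density of the absolutely continuous part of $G$, and use the same convention for other distributions. The model consists of distributions $F_\theta$ with Lebesgue densities $f_\theta$, $\theta\in\Theta\subset\mathbb R^p$. We put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for finite measures or their densities, so that $H^2(P,Q)\le\|P-Q\|_1$.

Let $\mathcal C_M$ be the class of twice continuously differentiable functions $C$ on $[-1,\infty)$ such that
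$$
C(0)=C'(0)=0,\qquad C''(0)=1,\qquad 0\le C''(\delta)\le M(\delta+2)^{-3}.
$$
The symmetric chi-square, $C(\delta)=\delta^2/(\delta+2)$, belongs to $\mathcal C_8$. The negative exponential disparity, $C(\delta)=e^{-\delta}-1+\delta$, belongs to $\mathcal C_{10}$. The disparity between $G$ and a density $f$ is
$$
\rho_C(G,f)=\int_{f>0}C\Big(\frac gf-1\Big)f\,dx+C'(\infty)\Big(1-\int_{f>0}g\,dx\Big).
$$
The minimum disparity functional $T(G)$ minimizes $\rho_C(G,f_\theta)$ over $\Theta$.

Given density estimates $g_1,\ldots,g_n$, define the Pearson residuals by $\delta_i+1=g_i(X_i)/f_\theta(X_i)$, and let
$$
D_n(\theta)=\frac1n\sum_{i=1}^n\frac{C(\delta_i)+k\delta_i}{\delta_i+1},\qquad k=C(-1).\tag{2.1}
$$
This is the objective function of Kuchibhotla and Basu (2018), without trimming and with the value of $k$ which they suggest for non-negative weights. The MDWL estimator $\hat\theta_n$ is a global minimizer of $D_n$. We assume throughout that the minimizers of $D_n$ which we use exist and are measurable. With $u_\theta=\nabla\log f_\theta$ and the residual adjustment function $A(\delta)=(\delta+1)C'(\delta)-C(\delta)$, the estimating equation is
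$$
\sum_{i=1}^n w_i\,u_\theta(X_i)=0,\qquad w_i=\frac{A(\delta_i)+k}{\delta_i+1}.\tag{2.2}
$$

It is convenient to write
$$
\nu(c)=c^{-3}C''(1/c-1),\qquad \psi(t)=\int_0^\infty\min(t,c)\,\nu(c)\,dc .
$$
Then $0\le\nu(c)\le M(1+c)^{-3}$. Hence $\int\nu(c)dc$ and $\int c\nu(c)dc$ are both at most $M/2$, and $\psi(t)\le\frac M2\min(t,1)$. We have
$$
tC(1/t-1)+k(1-t)=\psi(1)-\psi(t),
$$
because both sides vanish at $t=1$, have second derivative $\nu$, and have first derivative tending to zero at infinity. Letting $t\to0$ gives $\psi(1)=C'(\infty)+k$. It follows that
$$
D_n(\theta)=\psi(1)-\frac1n\sum_{i=1}^n\psi\Big(\frac{f_\theta(X_i)}{g_i(X_i)}\Big),\qquad \rho_C(G,f)=\psi(1)-S(g,f),\tag{2.3}
$$
where
$$
S(g,f)=\int g\,\psi(f/g)\,dx=\int_0^\infty\nu(c)\int\min(f,cg)\,dx\,dc.\tag{2.4}
$$
In particular, $S$ is Lipschitz in each argument in the $L_1$ norm, with constant $M/2$. The weights in (2.2) are $w_i=w\{f_\theta(X_i)/g_i(X_i)\}$, where $w(t)=t\psi'(t)$ is bounded and non-negative.

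## 3. Finite Sample Results

### 3.1. Assumptions

**(A1)** There are $N$ pairs of finite measurable functions $0\le\underline f_j\le\overline f_j$, with $\int(\overline f_j-\underline f_j)\le1/n$, such that each $f_\theta$ satisfies $\underline f_j\le f_\theta\le\overline f_j$ everywhere for some $j$. Each bracket contains a model density, and we fix one, denoted by $f^{(j)}$.

**(A2)** The function $C$ belongs to $\mathcal C_M$.

Nothing is assumed about $G$. For $z\ge0$ we put
$$
\eta=\frac{\log(Nn)+z}{n},
$$
and we suppose that $\eta\le1$. The letter $K$ denotes an absolute constant and $K_C$ a constant depending only on $C$. Both may change from line to line.

**Remark 3.1** Suppose that $\Theta$ lies in a ball of radius $R$, and that $|f_\theta-f_{\tilde\theta}|\le\|\theta-\tilde\theta\|J_{\tilde\theta}$ whenever $\|\theta-\tilde\theta\|\le1/J$, where $\int J_{\tilde\theta}\le J$. A net of radius $1/(2nJ)$ gives (A1) with $\log N\le p\log(1+4nRJ)$.

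By the *normal mean model* we shall mean the family $N(\theta,I_d)$ with $\|\theta\|\le R$, where $R\ge2$. Here one may take $J_{\tilde\theta}(x)=(\|x-\tilde\theta\|+1)e^{\|x-\tilde\theta\|/\sqrt d}f_{\tilde\theta}(x)$ and $J=K\sqrt d$. Repeating brackets if necessary, we then have $d\le\log N\le Kd\log(ndR)$.

### 3.2. The Density Estimate

Fix finite densities $\pi_1,\ldots,\pi_n$, with $\pi_1$ positive everywhere, and let $\mathcal P=\{f^{(1)},\ldots,f^{(N)},\pi_1,\ldots,\pi_n\}$. The choice of the $\pi_m$ matters only in Corollary 3.2. Define the grids
$$
\Gamma=\{1/n,2/n,\ldots,n\},\qquad \Lambda=\{2^{-4},2^{-5},\ldots,2^{-4-\lceil\log_2n\rceil}\}.
$$
We use three families of test functions $v(x,y)$, in which $y>0$ stands for the value of the density estimate at $x$.

- **(T1)** $v=\min\{f(x)/(cy),1\}-\min\{\tilde f(x)/(cy),1\}$, where $c\in\Gamma$, and each of $f,\tilde f$ is zero or an endpoint of a bracket.
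- **(T2)** $v=(q-y)/(q+y)$ with $q=q(x,y)=\max\{a\underline f_j(x),sy\}$, where $j\le N$, $a\in\{0,1/n,\ldots,1\}$ and $s\in\{1/n,\ldots,1\}$.
- **(T3)** $v=\min\{1,n(cf^{(j)}(x)/y-1)_+\}$, where $j\le N$ and $c\in\Gamma$.

All of them satisfy $|v|\le1$. The family $\mathcal U$ of *bets* consists of the functions
$$
U=\lambda v+4\lambda^2v^2\qquad\text{and}\qquad U=\lambda\sqrt{\pi(x)/y},
$$
for all tests $v$, all $\pi\in\mathcal P$ and all $\lambda\in\Lambda$, counted with multiplicity. Put $L=\log|\mathcal U|$, so that $L\le K\log(Nn)$.

Each bet is continuous in $y$. As $y\to\infty$ it has a limit $U(\infty)$ which is free of $x$, and we use this as its value at $y=\infty$. Moreover
$$
|U(x,y)-U(\infty)|\le\sqrt{\Sigma(x)/y},\tag{3.1}
$$
where $\Sigma$ is a sufficiently large multiple of the integrable function $\sum_j\overline f_j+\sum_m\pi_m$.

A *forecast* is a function $\mathsf g:\mathbb R^d\to(0,\infty]$ with $\int\mathsf g\le1$. We complete it to a distribution by placing the missing mass at the origin. When integrating a test or a bet, we read $y=\infty$ on this atom. Thus
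$$
\langle U\rangle_{\mathsf g}=\int U(x,\mathsf g(x))\,\mathsf g(x)\,dx+\Big(1-\int\mathsf g\Big)U(\infty).
$$

**Proposition 3.1.** *For any positive numbers $W(U)$, $U\in\mathcal U$, with sum one, there is a forecast $\mathsf g$ such that*
$$
\sum_UW(U)\{U(x,\mathsf g(x))-\langle U\rangle_{\mathsf g}\}=0\qquad\text{for every }x.
$$

*Proof.* Let $\Phi(x,y)=\sum_UW(U)\{U(x,y)-U(\infty)\}$. This is continuous in $y$ and tends to zero as $y\to\infty$. Since $\pi_1>0$, it tends to infinity as $y\to0$. For $\kappa>0$ let
$$
y_\kappa(x)=\inf\{y>0:\Phi(x,y)\le\kappa\}.
$$
Then $\Phi(x,y_\kappa(x))=\kappa$, the function $y_\kappa$ is non-increasing in $\kappa$, and $0<y_\kappa\le\Sigma/\kappa^2$ by (3.1). Hence $\kappa^*=\inf\{\kappa>0:\int y_\kappa\le1\}$ is finite. The limit $y^-=\lim_{\kappa\downarrow\kappa^*}y_\kappa$ satisfies $\int y^-\le1$ and $\Phi(x,y^-(x))=\kappa^*$ for all $x$.

If $\kappa^*=0$, take $\mathsf g=y^-$. If $\kappa^*>0$, the limit $y^+=\lim_{\kappa\uparrow\kappa^*}y_\kappa$ solves the same equation, and $1\le\int y^+<\infty$. Take $\mathsf g=y^+$ where the first coordinate of $x$ is at most $r$, and $\mathsf g=y^-$ elsewhere. Here $r\in[-\infty,\infty]$ is the smallest value for which $\int\mathsf g=1$.

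In both cases $\Phi(x,\mathsf g(x))=\kappa^*$ for every $x$. The sum in the statement therefore equals $\kappa^*(1-\int\mathsf g)=0$. □

We now define the density estimates. Start with $W_1(U)=1/|\mathcal U|$. At step $i$, let $g_i$ be the forecast constructed above from $W_i$, let $G_i$ be the corresponding distribution, and write $\langle\cdot\rangle_i=\langle\cdot\rangle_{g_i}$. Then set
$$
W_{i+1}(U)=W_i(U)B_i(U),\qquad B_i(U)=1+U(X_i,g_i(X_i))-\langle U\rangle_i.\tag{3.2}
$$
The factors $B_i(U)$ are positive. Indeed, bets of the first kind satisfy $|U|\le5/64$, and those of the second kind satisfy $U\ge0$ and $\langle U\rangle_i\le\lambda$. By Proposition 3.1, the numbers $W_{i+1}(U)$ again have sum one. Each $g_i$ is a measurable function of $X_1,\ldots,X_{i-1}$ and $x$, and it depends on neither $\theta$ nor $C$. These are the estimates used in (2.1).

The proof of the main theorem has two steps.

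- *Step 1:* For every data set, $D_n$ is close to the disparity of a single distribution $G^*$.
- *Step 2:* With high probability, $G^*$ is close to each gross error or Hellinger neighbourhood of a model element which contains $G$.

### 3.3. The Sum and the Integral

We use Lyapunov's theorem in the form given by Dvoretzky et al. (1951). For finitely many Lebesgue integrable functions $h_l$, there is a measurable partition $E_1,\ldots,E_n$ of $\mathbb R^d$ such that $\int_{E_i}h_l=n^{-1}\int h_l$ for all $i$ and $l$.

Apply this to the functions $h(x,g_i(x))$, $i\le n$, where $h(x,y)$ runs through the following finite list:

- $y$, $yv$ and $yv^2$, for all tests $v$;
- $q$, $qv$ and $qv^2$, for the tests (T2);
- $\sqrt{\pi y}$ for $\pi\in\mathcal P$, and $\min(y,cf^{(j)})$ for $c\in\Gamma$ and $j\le N$.

Let $g^*=g_i$ on $E_i$. Then, for each $h$ in the list,
$$
\int h(x,g^*(x))\,dx=\frac1n\sum_{i=1}^n\int h(x,g_i(x))\,dx.\tag{3.3}
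$$
Thus $g^*$ is a forecast. We denote its distribution by $G^*$ and write $\langle\cdot\rangle_*=\langle\cdot\rangle_{g^*}$. It is used only in the analysis.

**Lemma 3.1.** *For every data set and every bet, $\sum_i\log B_i(U)\le L$. For every test $v$ and every $\lambda\in\Lambda$, writing $v_i=v(X_i,g_i(X_i))$,*
$$
\frac1n\sum_{i=1}^nv_i\le\langle v\rangle_*+8\lambda\langle v^2\rangle_*+\frac{L}{\lambda n}.\tag{3.4}
$$
*Consequently,*
$$
\frac1n\sum_{i=1}^nv_i\le\langle v\rangle_*+K\big\{\sqrt{\langle v^2\rangle_*\eta}+\eta\big\}.\tag{3.5}
$$

*Proof.* The first claim is the inequality $W_{n+1}(U)\le1$. For $U=\lambda v+4\lambda^2v^2$ we have $|U|\le\frac54\lambda|v|$, and so $(B_i(U)-1)^2\le4\lambda^2(v_i^2+\langle v^2\rangle_i)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$
\log B_i(U)\ge\lambda(v_i-\langle v\rangle_i)-8\lambda^2\langle v^2\rangle_i.
$$
Summing and using (3.3) gives (3.4). For $0\le V\le2$, the element of $\Lambda$ nearest to $\sqrt{\eta/V}$ shows that
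$$
\min_{\lambda\in\Lambda}(\lambda V+\eta/\lambda)\le K(\sqrt{V\eta}+\eta),\tag{3.6}
$$
and (3.5) follows. □

**Theorem 3.1.** *Under (A1), for every data set, every $C\in\mathcal C_M$ and all $\theta,\tilde\theta\in\Theta$,*
$$
\big|\{D_n(\theta)-D_n(\tilde\theta)\}-\{\rho_C(G^*,f_\theta)-\rho_C(G^*,f_{\tilde\theta})\}\big|\le KM\{H(f_\theta,f_{\tilde\theta})\sqrt\eta+\eta\}.
$$
*Moreover, $|D_n(\theta)-\rho_C(G^*,f_\theta)|\le KM\sqrt\eta$.*

*Proof.* For a bounded function $\chi$ and a non-negative $f$, write
$$
Z(\chi,f)=\frac1n\sum_{i=1}^n\chi\Big(\frac{f(X_i)}{g_i(X_i)}\Big)-\int g^*\chi(f/g^*)\,dx.
$$
The map $r\mapsto\min(r^2,1)$ has Lipschitz constant 2. A test (T1) therefore satisfies $\langle v^2\rangle_*\le4H^2(f,\tilde f)/c$. Multiplying (3.5) by $c$ gives, for $\chi_c(t)=\min(t,c)$ and $c\in\Gamma$,
$$
Z(\chi_c,f)-Z(\chi_c,\tilde f)\le K\{\sqrt c\,H(f,\tilde f)\sqrt\eta+c\eta\}.\tag{3.7}
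$$
For arbitrary $c>0$ let $c^+=\min(\lceil nc\rceil/n,n)\in\Gamma$. The function $\int\chi_{c^+}\nu(c)\,dc$ differs from $\psi$, uniformly, by at most
$$
\frac1n\int_0^\infty\nu(c)\,dc+\int_n^\infty(c-n)\nu(c)\,dc\le\frac Mn.
$$
Both $c^+$ and $\sqrt{c^+}$ are at most $1+c$. Applying (3.7) at $c^+$ and integrating against $\nu$ gives
$$
Z(\psi,f)-Z(\psi,\tilde f)\le KM\{H(f,\tilde f)\sqrt\eta+\eta\}.\tag{3.8}
$$

Now let $f$ be the upper endpoint of a bracket containing $f_\theta$, and let $\tilde f$ be the lower endpoint of one containing $f_{\tilde\theta}$. Since $\psi$ is non-decreasing and $S$ is Lipschitz,
$$
Z(\psi,f_\theta)-Z(\psi,f_{\tilde\theta})\le Z(\psi,f)-Z(\psi,\tilde f)+M/n.
$$
Also $H(f,\tilde f)\le H(f_\theta,f_{\tilde\theta})+2n^{-1/2}$. By (2.3), $Z(\psi,f_\theta)=\rho_C(G^*,f_\theta)-D_n(\theta)$. Thus (3.8) proves one side of the first inequality, and interchanging $\theta$ and $\tilde\theta$ proves the other. For the last claim, replace one of the two densities by the zero function and note that $Z(\psi,0)=0$. □

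### 3.4. Preservation of Neighbourhoods

**Theorem 3.2.** *Under (A1), with probability at least $1-e^{-z}$, the following statements hold simultaneously.*

*(i) If $f$ is a model density or belongs to $\mathcal P$, then $H(G^*,f)\le H(G,f)+K\sqrt\eta$.*

*(ii) For every $\theta$ and $\varepsilon\in[0,1]$ with $G\ge(1-\varepsilon)F_\theta$, there is a distribution $\tilde G\ge(1-\varepsilon)F_\theta$ with $H(\tilde G,G^*)\le K\sqrt\eta$.*

*(iii) For every $\theta$, $\mathrm{TV}(G^*,F_\theta)\le\mathrm{TV}(G,F_\theta)+K\sqrt\eta$. Also $\rho_C(G^*,f_\theta)\le\rho_C(G,f_\theta)+KM\sqrt\eta$ for every $C\in\mathcal C_M$.*

*Proof.* Let $\mathbb E_i$ denote expectation given $X_1,\ldots,X_{i-1}$. If $Y_i>0$ and $\mathbb E_iY_i\le e^{b_i}$ with $b_i$ predictable, then $\prod_iY_ie^{-b_i}$ has mean at most one. By Markov's inequality,
$$
\sum_i\log Y_i\le\sum_ib_i+L+z\tag{3.9}
$$
except with probability $e^{-z}/|\mathcal U|$. We use (3.9) for at most $|\mathcal U|$ sequences, and work on the event where it holds for all of them.

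(i) Fix a bet $U=\lambda\sqrt{\pi/y}$. Put
$$
r_i=\int\sqrt{\pi g_i},\qquad r=\int\sqrt{\pi g},\qquad \alpha_i=1-\lambda r_i\in[1-\lambda,1].
$$
Then $h_i^2:=H^2(G_i,\pi)=2(1-r_i)$ and $h^2:=H^2(G,\pi)=2(1-r)$. We have
$$
\frac1{B_i(U)}=\frac{1-\lambda R_i(X_i)}{\alpha_i},\qquad R_i=\frac{\sqrt\pi}{\alpha_i\sqrt{g_i}+\lambda\sqrt\pi}.
$$
Integrating $gR_i+\pi/R_i\ge2\sqrt{g\pi}$ over $\{\pi>0\}$ gives $\mathbb E_iR_i(X_i)\ge2r-\alpha_ir_i-\lambda$. Since $1-r_i^2\le h_i^2$,
$$
\mathbb E_i\frac1{B_i(U)}-1\le\frac{2\lambda(r_i-r)+\lambda^2(1-r_i^2)}{\alpha_i}\le\frac{\lambda h^2}{1-\lambda}-\lambda(1-\lambda)h_i^2.
$$
Apply (3.9) with $Y_i=1/B_i(U)$, and use $\sum_i\log B_i(U)\le L$. This gives
$$
\frac1n\sum_ih_i^2\le\frac{h^2}{(1-\lambda)^2}+\frac{2L+z}{n\lambda(1-\lambda)}\le h^2+3\lambda h^2+\frac{K\eta}\lambda.
$$
By (3.3) and (3.6),
$$
H^2(G^*,\pi)=\frac1n\sum_{i=1}^nH^2(G_i,\pi)\le\{H(G,\pi)+K\sqrt\eta\}^2.\tag{3.10}
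$$
Every $f_\theta$ is within Hellinger distance $n^{-1/2}$ of some $f^{(j)}$, so (i) follows.

(ii) Fix a test (T2) for which $g\ge a\underline f_j$ almost everywhere, and take $\lambda=1/16$. Let $v_0=v(\infty)=(s-1)/(s+1)$. Let $Q_i$ be the measure with density $q(x,g_i(x))$ and an atom of mass $s(1-\int g_i)$ at the origin, on which $v$ is read as $v_0$. Let $m_i$ be its total mass. Define $Q^*$ and $m^*$ in the same way from $g^*$.

The function $e^{-\lambda v_0}-e^{-\lambda v}$ is non-negative, and it vanishes unless $q=a\underline f_j$. Its integral under $G$ is therefore at least its integral under $Q_i$. Rearranging, and using $e^{-t}-1\le-t+t^2$ for $|t|\le1$, we get
$$
\mathbb E_ie^{-\lambda v_i}-1\le(1-m_i)(e^{-\lambda v_0}-1)+\int(-\lambda v+\lambda^2v^2)\,dQ_i.
$$
By (3.9) and (3.3),
$$
\int v\,dQ^*\le\frac1n\sum_iv_i+\lambda\int v^2dQ^*+2|1-m^*|+K\eta.\tag{3.11}
$$
Since $v(q-y)=v^2(q+y)$, and the same identity holds on the atom, we may define
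$$
\Delta:=\int v\,dQ^*-\langle v\rangle_*=\int v^2dQ^*+\langle v^2\rangle_*\ge H^2(Q^*,G^*).
$$
Combining (3.11) with (3.4) gives $\Delta\le\Delta/2+2|1-m^*|+K\eta$. Hence
$$
H^2(Q^*,G^*)\le4|1-m^*|+K\eta.\tag{3.12}
$$

Now suppose that $G\ge(1-\varepsilon)F_\theta$. Consider the measure with density $\max\{(1-\varepsilon)f_\theta,\tilde sg^*\}$ and an atom of mass $\tilde s(1-\int g^*)$ at the origin. Its total mass is continuous in $\tilde s$, at most one at $\tilde s=0$, and at least one at $\tilde s=1$. Choose $\tilde s$ to make the mass one, and call the resulting distribution $\tilde G$.

Take a bracket $j$ containing $f_\theta$, let $a=\lfloor n(1-\varepsilon)\rfloor/n$, and take a grid value $s$ within $1/n$ of $\tilde s$. The corresponding test satisfies $g\ge a\underline f_j$ and $\|Q^*-\tilde G\|_1\le3/n$. Thus both $|1-m^*|$ and $H^2(Q^*,\tilde G)$ are at most $3/n$, and (3.12) proves (ii).

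(iii) Fix a test (T3) and write $f=f^{(j)}$. Pointwise, $(cf-y)_+\le v\,(cf-y)+y/n$. Also $cf\le g+(cf-g)_+$. Hence
$$
\int(cf-g_i)_+\le\int(cf-g)_++\mathbb E_iv_i-\langle v\rangle_i+1/n.
$$
Hoeffding's lemma and (3.9), with $Y_i=\exp\{\sqrt\eta(\mathbb E_iv_i-v_i)\}$, give $n^{-1}\sum_i(\mathbb E_iv_i-v_i)\le K\sqrt\eta$. Together with (3.5) and (3.3), this yields
$$
\int\min(g^*,cf)\ge\int\min(g,cf)-K\sqrt\eta.
$$
Rounding $c$ to $\Gamma$ and $f_\theta$ to $f^{(j)}$, we obtain, for all $\theta$ and $0<c\le n$,
$$
\int\min(g^*,cf_\theta)\ge\int\min(g,cf_\theta)-K\sqrt\eta-2c/n.
$$
For $c>n$ this is trivial. The case $c=1$ is the statement about total variation. Substituting the inequality, with $1/c$ in place of $c$, into (2.4) gives the statement about $\rho_C$. □

We can now prove the main result. A *gross error neighbourhood* of $F_{\theta_0}$ is a set $\{(1-\varepsilon)F_{\theta_0}+\varepsilon Q\}$, with $Q$ ranging over all distributions. A *Hellinger neighbourhood* is a set $\{P:H(P,F_{\theta_0})\le r\}$.

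**Theorem 3.3** (Transfer principle)**.** *Under (A1), the following holds on the event of Theorem 3.2, and hence with probability at least $1-e^{-z}$. For every $\theta_0\in\Theta$ and every gross error or Hellinger neighbourhood $\mathcal N$ of $F_{\theta_0}$ which contains $G$, there is a distribution $\tilde G\in\mathcal N$ such that*
$$
\big|\{D_n(\theta)-D_n(\tilde\theta)\}-\{\rho_C(\tilde G,f_\theta)-\rho_C(\tilde G,f_{\tilde\theta})\}\big|\le KM\{H(f_\theta,f_{\tilde\theta})\sqrt\eta+\eta\}\tag{3.13}
$$
*for all $M$, all $C\in\mathcal C_M$ and all $\theta,\tilde\theta\in\Theta$. For a total variation ball the same is true with $\tilde G$ in the ball whose radius is larger by $K\sqrt\eta$.*

*Proof.* For total variation balls take $\tilde G=G^*$, and use Theorems 3.1 and 3.2(iii).

In the other two cases we first find $\tilde G\in\mathcal N$ with $H(\tilde G,G^*)\le K\sqrt\eta$. For gross error neighbourhoods this is Theorem 3.2(ii). For a Hellinger neighbourhood of radius $r$, take $\tilde G=G^*$ if $G^*\in\mathcal N$. Otherwise regard $\sqrt{dG^*}$ and $\sqrt{dF_{\theta_0}}$ as unit vectors, and move along the arc from the first towards the second until $\mathcal N$ is reached. Points of this arc are square roots of distributions. The angle corresponding to a distance $h$ is $2\arcsin(h/2)$, whose derivative is at most $\sqrt2$ on $[0,\sqrt2]$. By Theorem 3.2(i), the distance moved is at most $\sqrt2\{H(G^*,F_{\theta_0})-r\}\le K\sqrt\eta$.

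Next, with $t=b^2/a^2$,
$$
\Big|\frac{\partial^2}{\partial a\,\partial b}\,a^2\psi(b^2/a^2)\Big|=4t^{3/2}\nu(t)\le\frac M2.
$$
Integrate this over $a$ between $\sqrt{g^*}$ and $\sqrt{\tilde g}$, and over $b$ between $\sqrt{f_\theta}$ and $\sqrt{f_{\tilde\theta}}$. Integrating in $x$ and applying the Cauchy–Schwarz inequality, we obtain
$$
|S(g^*,f_\theta)-S(g^*,f_{\tilde\theta})-S(\tilde g,f_\theta)+S(\tilde g,f_{\tilde\theta})|\le\frac M2H(G^*,\tilde G)H(f_\theta,f_{\tilde\theta}).
$$
Theorem 3.1 and (2.3) now give (3.13). □

**Corollary 3.1.** *Under (A1) and (A2), on the same event, all $\theta,\theta_0\in\Theta$ with $D_n(\theta)\le D_n(\theta_0)$ satisfy*
$$
H(f_\theta,f_{\theta_0})\le K_C\{H(G,f_{\theta_0})+\sqrt\eta\}.
$$
*In particular, this holds for $\theta=\hat\theta_n$ and every $\theta_0$.*

*Proof.* The ratio $C(\delta)/(\sqrt{\delta+1}-1)^2$ extends to a positive continuous function on $[-1,\infty]$, with value $C'(\infty)$ at infinity. Hence
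$$
K_C^{-1}H^2\le\rho_C\le K_CH^2.\tag{3.14}
$$
Let $x=H(f_\theta,f_{\theta_0})$ and $h=H(G^*,f_{\theta_0})$. By Theorem 3.1 and (3.14),
$$
x^2\le2H^2(G^*,f_\theta)+2h^2\le K_C(h^2+x\sqrt\eta+\eta).
$$
Solve for $x$ and apply Theorem 3.2(i). □

The next result shows that the change of density estimate leaves the target of the method unchanged.

**Corollary 3.2.** *Suppose that (A1) and (A2) hold with $\log N=o(n)$, and that the sequence $\pi_1,\pi_2,\ldots$ is dense in Hellinger distance among all densities. For every absolutely continuous $G$,*
$$
\sup_\theta|D_n(\theta)-\rho_C(G,f_\theta)|\to0\quad\text{almost surely}.
$$
*Hence $\hat\theta_n\to T(G)$ almost surely whenever $T(G)$ is a well separated minimizer.*

*Proof.* Take $z=2\log n$. By Theorem 3.2(i) and the Borel–Cantelli lemma, almost surely for large $n$,
$$
H(G^*,G)\le2\min_{m\le n}H(G,\pi_m)+K\sqrt\eta\to0.
$$
Now use the Lipschitz property of $S$ and the last claim of Theorem 3.1. □

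**Remark 3.2** The distribution $\tilde G$ in Theorem 3.3 cannot be replaced by $G$, because no estimator is uniformly consistent for $T$ over a gross error neighbourhood. Consider the symmetric chi-square in the normal mean model. Let $G=(1-\varepsilon)F_{\theta_0}+\varepsilon F_{\theta_1}$, with $0<\varepsilon<1$, $\theta_0$ interior and $\theta_1\ne\theta_0$. At $\theta_0$, the function $A(\delta(x))$ is strictly increasing in $(\theta_1-\theta_0)^\top x$. The gradient of the disparity is therefore non-zero, and $T(G)\ne\theta_0$.

Now replace $F_{\theta_1}$ by the empirical distribution of $m$ draws from it. The absolutely continuous part becomes $(1-\varepsilon)f_{\theta_0}$, so by (2.4) the functional equals $\theta_0$. Yet samples of size $n$ from the two distributions can be coupled to agree with probability at least $1-n^2/m$, averaged over the $m$ draws.

## 4. Robustness Properties

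By Theorem 3.3, $\hat\theta_n$ minimizes $\rho_C(\tilde G,f_\theta)$ to within $KM\sqrt\eta$ for some $\tilde G\in\mathcal N$. Every bound on such approximate population minimizers which is uniform over $\mathcal N$ is therefore a finite sample bound for the estimator. We develop two consequences.

### 4.1. Maximum Bias

The maximum bias of the population functional is
$$
\mathrm{MB}(\mathcal N)=\sup_{P\in\mathcal N}\|T(P)-\theta_0\|.
$$
We use the following conditions, in which $\beta\ge1$ and $\Theta_0=\{\theta\in\Theta:\|\theta-\theta_0\|\le1/\beta\}$. As usual, $\nabla_2$ denotes the second derivative in $\theta$.

**(B1)** The set $\Theta$ is compact and convex. On a neighbourhood of $\Theta_0$, the density $f_\theta(x)$ is positive and twice continuously differentiable in $\theta$, with derivatives dominated by an integrable function.

**(B2)** For $\theta\in\Theta_0$ and every unit vector $e$,
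$$
\mathbb E_\theta(e^\top u_\theta)^2\ge1/\beta,\qquad \mathbb E_\theta(e^\top u_\theta)^4\le\beta,\qquad \mathbb E_\theta(e^\top\nabla_2f_\theta\,e/f_\theta)^2\le\beta.
$$
Also, $H(f_\theta,f_{\theta_0})\ge\beta^{-1}\min(\|\theta-\theta_0\|,1)$ for all $\theta\in\Theta$.

The normal mean model satisfies these conditions with $\beta=3$ in every dimension.

**Theorem 4.1.** *Assume (A1), (A2), (B1) and (B2). There are positive constants $r_0$ and $K_0$, depending only on $C$ and $\beta$, with the following property. Let $\mathcal N$ be a gross error neighbourhood of $F_{\theta_0}$ with $2\varepsilon\le r_0^2$, or a Hellinger neighbourhood with $r\le r_0$. If $G\in\mathcal N$ and $\eta\le r_0^2$, then with probability at least $1-e^{-z}$ there is a $\tilde G\in\mathcal N$ with $\|\hat\theta_n-T(\tilde G)\|\le K_0\sqrt\eta$. In particular,*
$$
\|\hat\theta_n-\theta_0\|\le\mathrm{MB}(\mathcal N)+K_0\sqrt\eta.
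$$

*Proof.* Take any $\tilde G\in\mathcal N$, so that $H(\tilde G,f_{\theta_0})\le r_0$. Write $\rho(\theta)=\rho_C(\tilde G,f_\theta)$ and $t=f_\theta/\tilde g$. For $\theta\in\Theta_0$, differentiate (2.3) and use $\int\nabla_2f_\theta=0$ to get
$$
e^\top\nabla_2\rho(\theta)e=\int t\nu(t)(e^\top u_\theta)^2f_\theta-\int\{\psi'(t)-\psi'(1)\}\,e^\top\nabla_2f_\theta\,e.
$$
By (B2) this is at least
$$
\beta^{-1}-\beta^{1/2}\big\{\|t\nu(t)-1\|_{L_2(f_\theta)}+\|\psi'(t)-\psi'(1)\|_{L_2(f_\theta)}\big\}.
$$
The two functions of $t$ in the braces are bounded and continuous, and they vanish at $t=1$. Moreover $\int(t^{-1/2}-1)^2f_\theta\le H^2(\tilde G,f_\theta)$. By Chebyshev's inequality, there is an $r_1\in(0,1]$, depending only on $C$ and $\beta$, such that $e^\top\nabla_2\rho(\theta)e\ge1/(2\beta)$ whenever $H(\tilde G,f_\theta)\le r_1$.

On $\Theta_0$, condition (B2) gives $H(f_\theta,f_{\tilde\theta})\le\frac12\beta\|\theta-\tilde\theta\|$. If $r_0\le r_1/2$, the Hessian bound therefore holds throughout
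$$
\Theta_1=\{\theta\in\Theta:\|\theta-\theta_0\|\le r_1/\beta\}.
$$
By (3.14), every $\theta$ with $\rho(\theta)\le\rho(\theta_0)$ has $H(f_\theta,f_{\theta_0})\le K_Cr_0$. By Corollary 3.1, so does $\hat\theta_n$. For small enough $r_0$, the last part of (B2) places all these points in $\Theta_1$. In particular, $T(\tilde G)$ exists and is unique.

Now take the $\tilde G$ of Theorem 3.3 and let $x=\|\hat\theta_n-T(\tilde G)\|$. Strong convexity on $\Theta_1$ and (3.13) give
$$
\frac{x^2}{4\beta}\le\rho(\hat\theta_n)-\rho(T(\tilde G))\le KM(\beta x\sqrt\eta+\eta).
$$
Hence $x\le K_0\sqrt\eta$. □

**Corollary 4.1.** *Consider the normal mean model under (A2), and let $G=(1-\varepsilon)F_{\theta_0}+\varepsilon Q$ with $Q$ arbitrary. If $\varepsilon$ and $\eta$ are below a constant depending only on $C$, then with probability at least $1-e^{-z}$,*
$$
\|\hat\theta_n-\theta_0\|\le K_C\Big\{\varepsilon\sqrt{\log(1/\varepsilon)}+\sqrt{\frac{d\log(ndR)+z}{n}}\Big\}.
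$$

*Proof.* In the notation of the last proof, strong convexity gives $\|T(\tilde G)-\theta_0\|\le4\beta\|\nabla\rho(\theta_0)\|$. With $\delta=\tilde g/f_{\theta_0}-1$ and $Y=e^\top(x-\theta_0)$,
$$
e^\top\nabla\rho(\theta_0)=-\int A(\delta)\,Yf_{\theta_0}.
$$
Here $|A(\delta)|\le K_C\min(|\delta|,1)$ and $\int|\delta|f_{\theta_0}\le2\varepsilon$. Splitting the integral at $|Y|=\sqrt{2\log(1/\varepsilon)}$ shows that $\mathrm{MB}(\mathcal N)\le K_C\varepsilon\sqrt{\log(1/\varepsilon)}$. Apply Theorem 4.1 and Remark 3.1. □

**Remark 4.1** A Hellinger oracle inequality, such as Corollary 3.1 or that of Baraud et al. (2017), gives only $\sqrt\varepsilon$ in this problem. The improvement comes from keeping $\tilde G$ in the gross error neighbourhood itself. The resulting bound is within logarithmic factors of the minimax rate $\varepsilon+\sqrt{d/n}$; see Chen et al. (2016).

### 4.2. Breakdown Point

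The asymptotic breakdown theorem of Park and Basu (2004) concerns the functional, and assumes that the contamination separates from the model. The following finite sample counterpart allows any contaminating distribution and requires no smoothness of the model. Let
$$
b(a)=\int_0^\infty\min(1,ca)\,\nu(c)\,dc.
$$
This is strictly increasing on $[0,1]$, because $\nu$ is continuous and $\nu(1)=1$.

**Theorem 4.2.** *Assume (A1) and (A2), and let $G=(1-\varepsilon)F_{\theta_0}+\varepsilon Q$ with $\varepsilon<1/2$ and $Q$ arbitrary. With probability at least $1-e^{-z}$,*
$$
\int\min(f_{\hat\theta_n},f_{\theta_0})\ge\frac2M\{b(1-\varepsilon)-b(\varepsilon)\}-K\sqrt\eta.
$$
*For the symmetric chi-square, with $M=8$, the first term on the right equals $(1-2\varepsilon)/\{(2-\varepsilon)(1+\varepsilon)\}$.*

*Proof.* Theorem 3.3 provides $\tilde g=(1-\varepsilon)f_{\theta_0}+h$, with $h\ge0$ and $\int h\le\varepsilon$, such that
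$$
S(\tilde g,f_{\hat\theta_n})\ge S(\tilde g,f_{\theta_0})-KM\sqrt\eta.
$$
By (2.4), $S$ is non-decreasing and subadditive in its first argument. Thus $S(\tilde g,f_{\theta_0})\ge b(1-\varepsilon)$, while for any density $f$,
$$
S(\tilde g,f)\le S(f_{\theta_0},f)+S(h,f)\le\frac M2\int\min(f,f_{\theta_0})+b(\varepsilon).
$$
Combining these inequalities proves the bound. For the symmetric chi-square, $b(a)=4a/(1+a)$. □

**Remark 4.2** In the normal mean model, the overlap is the probability that a standard normal variable exceeds $\|\hat\theta_n-\theta_0\|/2$ in absolute value. For the symmetric chi-square, the error is therefore bounded by a function of $\varepsilon$ alone, with probability at least $1-e^{-z}$, as soon as
$$
n\ge K(1-2\varepsilon)^{-2}\{d\log(ndR)+z\}.
$$

## 5. Efficiency at the Model

In this section $G=F_{\theta_0}$. We add the following conditions.

**(E1)** $C(-1)=1$, and $C''$ is differentiable at zero.

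**(E2)** The model is fixed, $\log N=O(\log n)$, and $\theta_0$ is an interior point of $\Theta$. For each $r>0$, $\inf_{\|\theta-\theta_0\|\ge r}H(f_\theta,f_{\theta_0})>0$. On a ball about $\theta_0$, $\log f_\theta(x)$ is twice continuously differentiable in $\theta$, $\sup_\theta\|u_\theta(X_1)\|$ has a finite moment of some order greater than two, and $\sup_\theta\|\nabla u_\theta(X_1)\|$ has finite mean. Finally, $\mathbb Eu_{\theta_0}=0$, and $I(\theta_0)=\mathbb Eu_{\theta_0}u_{\theta_0}^\top=-\mathbb E\nabla u_{\theta_0}$ is positive definite.

The symmetric chi-square satisfies (E1). Its weight function is $w(t)=4t/(1+t)^2$, which lies in $[0,1]$. The condition $C(-1)=1$ restricts only the treatment of inliers. It gives $w(1)=1$ and $w'(1)=C(-1)-C''(0)=0$, so that errors in the density estimate enter at second order. Since $w$ is bounded, (E1) implies
$$
|w(e^s)-1|\le K_C\min(s^2,1)\qquad\text{for all real }s.\tag{5.1}
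$$
Put $\zeta_i=\log\{f_{\theta_0}(X_i)/g_i(X_i)\}$ and $\xi_i=\min(\zeta_i^2,1)$.

**Lemma 5.1.** *Under (A1) and $G=F_{\theta_0}$, with probability at least $1-2e^{-z}$ the event of Theorem 3.2 occurs and $\sum_i\xi_i\le Kn\eta$.*

*Proof.* Since $\min(\zeta^2,1)\le K(1-e^{-\zeta/2})^2$, we have $\mathbb E_i\xi_i\le KH^2(G_i,f_{\theta_0})$. Apply (3.10) to a density $f^{(j)}$ in the same bracket as $f_{\theta_0}$. This gives $\sum_i\mathbb E_i\xi_i\le Kn\eta$. As $0\le\xi_i\le1$, we also have $\mathbb E_ie^{\xi_i}\le\exp(2\mathbb E_i\xi_i)$. By Markov's inequality, $\sum_i\xi_i\le2\sum_i\mathbb E_i\xi_i+z$ except with probability $e^{-z}$. □

**Theorem 5.1.** *Under (A1), (A2), (E1), (E2) and $G=F_{\theta_0}$,*
$$
n^{1/2}(\hat\theta_n-\theta_0)=I^{-1}(\theta_0)Z_n+o_p(1),\qquad Z_n=n^{-1/2}\sum_{i=1}^nu_{\theta_0}(X_i).
$$
*In particular, the limiting distribution is $N(0,I^{-1}(\theta_0))$.*

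*Proof.* Take $z=\log n$. By Corollary 3.1 and (E2), there is a sequence $r_n\to0$, with $n^{1/2}r_n\to\infty$, such that $\|\hat\theta_n-\theta_0\|\le r_n$ with probability tending to one.

Let $r=\|\theta-\theta_0\|\le r_n$ and $s_i=\log\{f_\theta(X_i)/f_{\theta_0}(X_i)\}$. Then $|s_i|\le rV_i$, where $V_i$ is the supremum of $\|u_\theta(X_i)\|$ in (E2). Since
$$
\psi(e^{\zeta_i+s_i})-\psi(e^{\zeta_i})=\int_0^{s_i}w(e^{\zeta_i+s})\,ds,
$$
inequality (5.1) gives
$$
\Big|n\{D_n(\theta_0)-D_n(\theta)\}-\sum_is_i\Big|\le K_C\,r\max_iV_i\sum_i\xi_i+K_C\,r^2\sum_iV_i^2\min(r_nV_i,1).
$$
By Lemma 5.1, $\sum_i\xi_i=O_p(\log n)$. By (E2), $\max_iV_i=O_p(n^\alpha)$ for some $\alpha<1/2$. The first term is therefore $o_p(n^{1/2}r)$. The second is $o_p(nr^2)$ by dominated convergence.

Put $\tau=n^{1/2}(\theta-\theta_0)$. A Taylor expansion of the log likelihood ratio $\sum_is_i$ now yields, uniformly for $r\le r_n$,
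$$
n\{D_n(\theta_0)-D_n(\theta)\}=\tau^\top Z_n-\tfrac12\tau^\top I(\theta_0)\tau+o_p(1+\|\tau\|^2).\tag{5.2}
$$
Comparing the maximizer $\hat\tau$ with $\tau=0$ shows that $\hat\tau=O_p(1)$. Comparing it with $\tau=I^{-1}(\theta_0)Z_n$ then shows that $\hat\tau-I^{-1}(\theta_0)Z_n=o_p(1)$. □

For the normal mean, efficiency persists when the dimension is almost of the order of the sample size.

**Theorem 5.2.** *Consider the normal mean model under (A2) and (E1), with $G=F_{\theta_0}$ and $\|\theta_0\|\le R-1$. If $\eta$ is below a constant depending only on $C$, then with probability at least $1-4e^{-z}$,*
$$
\|\hat\theta_n-\bar X_n\|\le K_C\,\eta\sqrt{\log(1/\eta)}.
$$
*For fixed $R$ and $z=\log n$, the right side is $o(\sqrt{d/n})$ whenever $d\log^3n=o(n)$.*

*Proof.* Let $Y_i=X_i-\theta_0$ and $\Delta=\hat\theta_n-\theta_0$. Work on the event of Lemma 5.1. By Corollary 3.1, $\|\Delta\|\le K_C\sqrt\eta$. Thus $\hat\theta_n$ is interior, and (2.2) gives
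$$
n(\bar X_n-\hat\theta_n)=\sum_i(1-w_i)(Y_i-\Delta).\tag{5.3}
$$

We use two standard consequences of Gaussian concentration (Davidson and Szarek, 2001), each valid except with probability $e^{-z}$. First, the matrix with rows $Y_i^\top$ has operator norm at most $\sqrt n+\sqrt d+\sqrt{2z}\le K\sqrt n$. Second, with $m=\lceil n\eta\rceil\ge d+z$, a union bound shows that every index set $\mathcal I$ of size at most $m$ satisfies
$$
\Big\|\sum_{i\in\mathcal I}Y_i\Big\|\le\sqrt m\Big\{\sqrt d+\sqrt{2m\log(en/m)+2z}\Big\}\le Km\sqrt{\log(1/\eta)}.
$$

We have $w_i=w(e^{\zeta_i+s_i})$, where $s_i=\Delta^\top Y_i-\|\Delta\|^2/2$. The operator norm bound gives $\sum_is_i^2\le K_Cn\eta$. By (5.1), $|1-w_i|\le K_C$ and $\sum_i|1-w_i|\le K_Cm$. The positive and negative parts of the vector $(1-w_i)/K_C$ are therefore convex combinations of indicators of sets of size at most $m$. Hence the right side of (5.3) has norm at most $K_Cm\{\sqrt{\log(1/\eta)}+\|\Delta\|\}$, which proves the result. □

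## 6. Hypothesis Testing

Consider the null hypothesis $\theta\in\Theta\cap\mathcal L$, where $\mathcal L$ is an affine subspace of codimension $r$. Let $\hat\theta_{n,0}$ minimize $D_n$ under this restriction, with the same density estimates. The disparity difference statistic is $W_C=2n\{D_n(\hat\theta_{n,0})-D_n(\hat\theta_n)\}$.

**Theorem 6.1.** *Under the conditions of Theorem 5.1, if $\theta_0\in\mathcal L$, then $W_C$ converges in distribution to $\chi_r^2$.*

*Proof.* Since $D_n(\hat\theta_{n,0})\le D_n(\theta_0)$, Corollary 3.1 shows that $\hat\theta_{n,0}$ is consistent. The argument following (5.2) therefore also applies with $\tau$ restricted to $\mathcal L-\theta_0$. Let $\Pi$ be the orthogonal projection onto $I^{1/2}(\theta_0)(\mathcal L-\theta_0)$, and put $Y_n=I^{-1/2}(\theta_0)Z_n$. Twice the unrestricted and restricted maxima in (5.2) are $\|Y_n\|^2+o_p(1)$ and $\|\Pi Y_n\|^2+o_p(1)$. Thus $W_C=\|Y_n-\Pi Y_n\|^2+o_p(1)$, and $Y_n$ is asymptotically standard normal. □

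## 7. Conclusions and Future Work

For smooth bounded disparities and models with finite bracketing number, the weighted likelihood sum is close to a disparity integral for every data set. With high probability, that integral can be taken at a distribution no more contaminated than the true one. This carries uniform population bounds over to finite samples, without a bandwidth, trimming, or any condition on the contaminating distribution. For disparities satisfying (E1), first order efficiency at a regular model is retained.

The results have several limitations. The class $\mathcal C_M$ excludes the Hellinger distance and the likelihood disparity, whose summands in (2.1) are unbounded. Assumption (A1) will usually require a bounded parameter space, although its radius enters only through a logarithm. The outliers are sampled with the data, and we have not treated outliers chosen after the clean sample has been inspected. The estimate depends on the order of the observations, and we have not derived a limiting distribution away from the model.

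The main practical limitation is computational. Once the $n$ numbers $g_i(X_i)$ are known, they serve for all parameter values and all disparities, and no further integration is needed. Obtaining them, however, requires integration over the sample space and a number of bets which is exponential in $p$. We have made no numerical study. It would be valuable to know for which models a family of bets of polynomial size gives the same transfer principle.
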